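# A short proof of source seeking with small non-degenerate robot swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the source-seeking theorem of Acuaviva, Bautista, Yao, Jimenez and Garcia de Marina. The field is positive and $C^2$, has bounded derivatives, decays at infinity, and has one critical point, the source. A swarm that spans the space, and is small enough for the required precision and the initial distance, brings its centroid near the source in finite time and keeps it there. The proof applies the identity $2ab=a^2+b^2-(a-b)^2$ to each robot's reading and integrates the resulting inequality. It needs no auxiliary dynamics and no invariance principle. It also admits larger swarms and bounds the arrival time explicitly. The original hypothesis refers to an annulus whose radii the statement leaves open. We specify annuli that work, and show by an example that an arbitrary one does not.

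## I. Introduction

### A. Aim and objectives

Robots that measure only the strength of a field can still climb it together. Each robot weights its offset from the centroid by its reading, and all of them move at unit speed along the sum $L_\sigma$ of the weighted offsets. The main theorem of [1] asserts that this rule locates the source with any prescribed precision, for any formation that spans the space and meets a size condition.

Our aim is to prove that theorem with as little as possible. We show directly that the field value at the centroid rises at a fixed positive rate while it lies between two given levels. This one fact shows that the control is well defined between those levels, that the swarm cannot escape, that it arrives in finite time, and that it stays. The whole argument consists of Lemma 1 and Theorem 1, and it uses no result from [1].

### B. Literature review

For circular formations, the weighted sum is the gradient estimate of Briñón-Arranz, Schenato and Seuret [2]. General formations are treated in [1]. That proof introduces a linearized direction $L^1_\sigma$ and relates it to $L_\sigma$ and to the gradient through three lemmas and a proposition. It then applies LaSalle's principle to the flow of $L^1_\sigma$, and finally transfers the argument to the actual dynamics.

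The shortest earlier treatment we know is [3], which concerns the unnormalized velocity. It also passes through the linearized flow, uses Barbalat's lemma together with LaSalle's principle, and leaves the details of the transfer to the reader. We keep from [1], [3] the use of Taylor's bound and of the field value at the centroid as the measure of progress. We remove the linearized direction, its flow, the limit theorems and the transfer.

A distributed extension appears in [4]. We could not consult its full text, so our comparison does not cover it. The related scheme in [5] tracks moving sources under a Polyak–Łojasiewicz inequality, which is not assumed here.

Our tools are classical. Expanding an inner product into three squares is routine for biased gradient methods, and Lemma 1 is equivalent to a bias bound of the form assumed by Ajalloeian and Stich [6]. Here we expand the products of the predicted and measured increments, robot by robot. The resulting threshold on the gradient agrees with the usual error bound for least-squares simplex gradients [7, Ch. 2]. Confining a trajectory by two level sets is the standard argument for ultimate boundedness [8, Sec. 4.8].

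### C. Organization

Section II fixes the setting. Section III proves the inequality for $L_\sigma$. Section IV proves convergence and recovers the formulation of [1]. Section V, which is not needed for the proof, shows why the annulus in that formulation cannot be arbitrary. Section VI concludes.

## II. Preliminaries and problem formulation

There are $N$ robots at positions $p_i\in\mathbb R^m$, with dynamics $\dot p_i=u_i$. In [1] the dimension is 2 or 3, but any $m$ is allowed here. The centroid is $p_c=\frac1N\sum_i p_i$, and the offsets $x_i=p_i-p_c$ satisfy $\sum_i x_i=0$. Vector norms are Euclidean and matrix norms are the induced ones.

**Definition 1.** The *deployment* $x=(x_1,\dots,x_N)$ is *non-degenerate* if the offsets span $\mathbb R^m$. In that case we put
$$
D=\max_i\|x_i\|,\qquad \kappa=\frac{\lambda_{\min}\left(\sum_i x_ix_i^T\right)}{ND^2}.
$$

The number $\kappa$ is positive and unchanged when the deployment is scaled. Taking the trace shows that $\kappa\le 1/m$.

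**Definition 2.** A *signal* is a $C^2$ function $\sigma:\mathbb R^m\to(0,\infty)$ that tends to zero at infinity, has bounded gradient and bounded Hessian $H_\sigma$, and has its maximum point $p_\sigma$ as its only critical point. We call $p_\sigma$ the *source*.

**Problem 1 (source seeking).** For a given $\epsilon>0$, steer the robots so that $\|p_c(t)-p_\sigma\|<\epsilon$ from some finite time on.

Fix $\epsilon$, and fix any $R\ge\epsilon$ that bounds the initial distance $\|p_c(0)-p_\sigma\|$. Define
$$
\alpha=\min_{\|y-p_\sigma\|\le R}\sigma(y),\qquad
\beta=\max_{\|y-p_\sigma\|\ge\epsilon}\sigma(y),\qquad
\mathcal B=\{y:\alpha\le\sigma(y)\le\beta\}.
$$
Definition 2 shows that both extrema are attained and that $0<\alpha\le\beta<\sigma(p_\sigma)$. Hence the band $\mathcal B$ is compact and omits the source, so
$$
k:=\min_{y\in\mathcal B}\|\nabla\sigma(y)\|>0.
$$
For a radially symmetric signal, $\mathcal B$ is exactly the annulus with radii $\epsilon$ and $R$. We write $\mathcal B_r$ for the set of points at distance at most $r$ from $\mathcal B$.

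## III. The ascending direction

The direction proposed in [1] is
$$
L_\sigma(p_c,x)=\frac1{ND^2}\sum_{i=1}^N\sigma(p_c+x_i)\,x_i .
$$
We need only one property of it.

**Lemma 1.** *Let $x$ be non-degenerate, and suppose that $\|H_\sigma\|\le 2M$ within distance $D$ of $p_c$. Then $g=\nabla\sigma(p_c)$ satisfies*
$$
2g^TL_\sigma\ \ge\ \kappa\|g\|^2+\|L_\sigma\|^2-M^2D^2. \tag{1}
$$

*Proof.* Let $a_i=g^Tx_i$ and $b_i=\sigma(p_c+x_i)-\sigma(p_c)$. Since the offsets sum to zero, $L_\sigma=\frac1{ND^2}\sum_i b_ix_i$. Therefore
$$
2g^TL_\sigma=\frac{\sum_i 2a_ib_i}{ND^2}
=\frac{\sum_i a_i^2}{ND^2}+\frac{\sum_i b_i^2}{ND^2}-\frac{\sum_i (a_i-b_i)^2}{ND^2}.
$$
On the right, the first fraction is at least $\kappa\|g\|^2$ by the definition of $\kappa$. The second is at least $\|L_\sigma\|^2$, because Cauchy–Schwarz gives $\|\sum_i b_ix_i\|^2\le ND^2\sum_i b_i^2$. The third is at most $M^2D^2$, because Taylor's theorem gives $|a_i-b_i|\le MD^2$. ∎

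## IV. Source seeking with single-integrator robots

The control law of [1] is
$$
\dot p_i=\frac{L_\sigma(p_c,x)}{\|L_\sigma(p_c,x)\|},\qquad i=1,\dots,N. \tag{2}
$$
The robots share one velocity, so $x$ is constant and (2) is an equation for $p_c$ alone. By a *solution* we mean a continuous curve $p_c:[0,\infty)\to\mathbb R^m$ that satisfies this equation at every time at which $L_\sigma\ne0$.

Solutions exist from every initial point. Where $L_\sigma\neq0$, the right side of (2) is $C^1$ and has norm one. A trajectory therefore either continues forever or reaches a zero of $L_\sigma$, where it may stop, as in [1]. The theorem covers all solutions, whether or not they stop.

**Theorem 1.** *Let $\sigma$ be a signal, let $x$ be non-degenerate, and let $0<\epsilon\le R$. Suppose that $\|H_\sigma\|\le2M$ on $\mathcal B_D$ and that*
$$
MD<\sqrt\kappa\,k. \tag{3}
$$
*Then every solution of (2) with $\|p_c(0)-p_\sigma\|\le R$ satisfies*
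$$
\|p_c(t)-p_\sigma\|<\epsilon\qquad\text{for all }\ t>\frac{\beta-\alpha}{c},\qquad c:=\sqrt{\kappa k^2-M^2D^2}.
$$

*Proof.* When $p_c\in\mathcal B$, Lemma 1 gives $2g^TL_\sigma\ge c^2+\|L_\sigma\|^2$. The right side is positive and at least $2c\|L_\sigma\|$. Thus $L_\sigma\ne0$ there, and $f(t)=\sigma(p_c(t))$ satisfies
$$
\dot f=\frac{g^TL_\sigma}{\|L_\sigma\|}\ge c\qquad\text{whenever }\ \alpha\le f\le\beta. \tag{4}
$$

Suppose that $\|p_c(t)-p_\sigma\|\ge\epsilon$ at some time $t$. Then $f(t)\le\beta$, and we also have $f(0)\ge\alpha$. Let $s\in[0,t]$. If $f(s)<\alpha$, then $\dot f\le0$ at the last time before $s$ at which $f=\alpha$. If $f(s)>\beta$, then $\dot f\le0$ at the first time after $s$ at which $f=\beta$. Both cases contradict (4). So (4) applies on all of $[0,t]$, and
$$
ct\le f(t)-f(0)\le\beta-\alpha. \qquad ∎
$$

This completes the convergence proof. We now match it with the wording of [1].

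Theorem 1 of [1] says that (2) solves Problem 1 for a non-degenerate deployment under the condition
$$
\kappa K^{\min}_{\mathcal S}-M_{\mathcal S}D>0 \tag{5}
$$
on an annulus $\mathcal S=\{y:\epsilon_-\le\|y-p_\sigma\|\le\epsilon^+\}$ with $\epsilon_->0$. Here $K^{\min}_{\mathcal S}=\min_{\mathcal S}\|\nabla\sigma\|$ and $M_{\mathcal S}=\max_{\mathcal S}\|H_\sigma\|$. That statement does not specify the radii, and cases (a) and (b) below supply them. The proof in [1] concludes that, for any two radii, every small enough $D$ achieves precision $\epsilon_-$ from all starting points within distance $\epsilon^+$. This is case (c), with $\epsilon=\epsilon_-$ and $R=\epsilon^+$.

**Corollary 1.** *Let $\sigma$ be a signal, let $x$ be non-degenerate, and let $0<\epsilon\le R$. In each of the following cases, (2) solves Problem 1 from every initial centroid within distance $R$ of the source.*

*(a) Condition (5) holds on an annulus containing $\mathcal B_D$.*

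*(b) Condition (5) holds on an annulus containing a certain annulus $\mathcal S_0$ that depends only on $\sigma$, $\epsilon$ and $R$.*

*(c) $D\le D^*$, for a certain $D^*>0$ that depends only on $\sigma$, $\epsilon$, $R$ and $\kappa$.*

*Proof.* (a) Take $M=M_{\mathcal S}/2$. Then $MD\le M_{\mathcal S}D<\kappa K^{\min}_{\mathcal S}\le\sqrt\kappa\,k$, which is (3).

(b) Fix $\delta>0$ smaller than the distance from $p_\sigma$ to $\mathcal B$. Take an annulus $\mathcal S_0\supseteq\mathcal B_\delta$ with $M_{\mathcal S_0}>0$, which is possible because $\sigma$ is not affine. Since $\nabla\sigma(p_\sigma)=0$, we can shrink its inner radius until $K^{\min}_{\mathcal S_0}\le\delta M_{\mathcal S_0}$. On any $\mathcal S\supseteq\mathcal S_0$, condition (5) then forces $D<\delta$, so (a) applies.

(c) Take $M>0$ with $\|H_\sigma\|\le2M$ everywhere, and put $D^*=\sqrt\kappa\,k/(2M)$. ∎

*Remark 1.* Condition (3) has $\sqrt\kappa$ where (5) has $\kappa$. With the same gradient and Hessian constants in both, the admissible radius $D$ grows by the factor $1/\sqrt\kappa\ge\sqrt m$. This factor is unbounded as the deployment becomes thin.

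## V. An example on the choice of the annulus

One might read [1] as saying more, namely that (5) on the annulus with radii $\epsilon$ and $R$ is already enough. We do not prove this stronger reading, because it is false. An ascending trajectory can leave the annulus and stall in a region about which (5) says nothing.

**Proposition 1.** *There are a planar signal and a non-degenerate deployment of three robots with the following properties. Condition (5) holds on the annulus $\mathcal S$ with radii $1/4$ and $1$, and all robots start in $\mathcal S$. Under (2), the centroid reaches a zero of $L_\sigma$, and stops, at distance more than $1/2$ from the source.*

*Proof.* For $d\in[0,1]$, let
$$
F_d(X,Y)=\exp\left(-X^2-w(Y)^2\right),\qquad w(Y)=Y^3-1+d^2(Y-1).
$$
For $d>0$, the only critical point of $F_d$ is its maximum $q'=(0,1)$. For $d=0$, the origin is the only other one.

Let $q=(1/2,-1)$ and $\Gamma=\{0\}\times(-\infty,0]$. The segment $[q,q']$ misses $\Gamma$. Choose a smooth function $\chi$ that equals one on this segment and has compact support disjoint from $\Gamma$. Let $\Phi$ be the time-one flow of the vector field $\chi\,(q'-q)$. This diffeomorphism sends $q$ to $q'$. It is the identity outside a compact set, and also within some fixed distance of $\Gamma$. For $d>0$, the function $\sigma_d=F_d\circ\Phi$ is therefore a signal with source $q$.

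Take the offsets $(d,d)$, $(-d,d)$ and $(0,-2d)$, so that $D=2d$ and $\kappa=1/6$. The annulus $\mathcal S$ about $q$ omits the origin, since $\|q\|>1$. By compactness, $\|\nabla\sigma_d\|$ has a positive lower bound on $\mathcal S$ that is uniform in $d\in[0,1]$. The Hessians of $\sigma_d$ are uniformly bounded on the whole plane. Hence (5) holds for small $d>0$. Start at $p_c(0)=(0,-1)$, which places all robots in $\mathcal S$ when $d$ is small.

For small $d$ and $p_c=(0,Y)\in\Gamma$, the robots lie where $\Phi$ is the identity. Since $F_d$ is even in $X$, the vector $L_{\sigma_d}$ is then vertical. Its second component is $\big(F_d(d,Y+d)-F_d(0,Y-2d)\big)/(6d)$, which has the sign of
$$
h(Y)=w(Y-2d)^2-w(Y+d)^2-d^2.
$$
For small $d$, we have $h(-1)=36d+O(d^2)>0$ and $h(0)=-d^2+O(d^3)<0$. The centroid thus moves up $\Gamma$ to the first zero of $h$ in $(-1,0)$ and stops. That point is at distance more than $1/2$ from $q$. ∎

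## VI. Conclusions and future work

For a sufficiently small non-degenerate swarm, the convergence of the law in [1] follows from one expansion into squares and one integration. The natural region for the size condition is a band between two level sets. An annulus serves the same purpose once it contains the $D$-neighborhood of that band. Lemma 1 does not involve the dynamics, so it may also shorten the analysis of the unicycle and distributed schemes in [3], [4]. We have not treated those cases.

## References

[1] A. Acuaviva, J. Bautista, W. Yao, J. Jimenez and H. Garcia de Marina, "Resilient source seeking with robot swarms," *Proc. 63rd IEEE Conference on Decision and Control*, 2024, pp. 57–63. arXiv:2309.02937.

[2] L. Briñón-Arranz, L. Schenato and A. Seuret, "Distributed source seeking via a circular formation of agents under communication constraints," *IEEE Transactions on Control of Network Systems*, vol. 3, no. 2, pp. 104–115, 2016.

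[3] A. Acuaviva, H. Garcia de Marina and J. Jimenez, "Source-seeking problem with robot swarms," arXiv:2408.10152, 2024.

[4] J. Bautista et al., "Fully distributed and resilient source seeking for robot swarms," arXiv:2410.15921, 2024.

[5] E. Michael, C. Manzie, T. A. Wood, D. Zelazo and I. Shames, "Gradient free cooperative seeking of a moving source," *Automatica*, vol. 152, 110948, 2023.

[6] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[7] A. R. Conn, K. Scheinberg and L. N. Vicente, *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
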